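# On the Running Time of Minimizing a Convex Quadratic Function in Sublinear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated methods minimize a convex quadratic with a dense $d\times d$ Hessian of condition number $\kappa$, to accuracy $\epsilon$, by reading the Hessian $O(\sqrt\kappa\log(1/\epsilon))$ times. This is optimal among algorithms that see only gradients. We prove that it remains optimal, unconditionally, for programs that read the stored matrix directly, in any order, and compute arbitrarily with $o(d^2)$ bits of working memory. On a shifted Wigner matrix, every such randomized program must read the equivalent of $\frac{\sqrt\kappa-1}{8}\log\frac1{2\epsilon}-\frac34$ copies of its input. This is asymptotically one quarter of what Chebyshev iteration reads, and we show that one third can be attained on this ensemble.

The bound holds for every data-independent access pattern. It also holds for fully adaptive random access, provided that the unknowns sufficiently outnumber the memory cells holding the input. In particular, for systems with many right-hand sides it gives a superlinear time lower bound on the general word RAM, in a regime where the whole answer fits in memory. The proof expands the minimizer as a sum over walks and shows that no program can correlate with the walks whose edges it has not read in order.

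## 1 Introduction

Let $A\succ0$ be a $d\times d$ matrix with condition number $\kappa$, and consider minimizing
$$f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle .$$
We allow $k$ right-hand sides, so that $x,b\in\mathbb R^{d\times k}$. The minimizer is $x_\star=A^{-1}b$. With $K$ passes over $A$ and a few stored iterates, classical methods achieve the following.

- **Condition-Dependent Rate:** $\|\hat x-x_\star\|\le 2s^K\|x_\star\|$, where $s=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.
- **Condition-Free Rate:** $f(\hat x)-f(x_\star)=O(\lambda_{\max}(A)\|x_\star\|^2/K^2)$.

These rates are optimal when $A$ is hidden behind a gradient oracle. Nemirovski and Yudin [20] proved this for deterministic algorithms. Simchowitz [25] treated randomized algorithms at constant accuracy, using instances from a classical random matrix ensemble. The dependence on the accuracy was obtained recently [15, 23].

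An oracle bound does not bound running time, because a program can look inside the matrix. It may sample entries, revisit some rows more often than others, or decide what to read from what it has seen. On some classes of matrices such access provably beats the oracle lower bound [15, Section 1.4]. One would therefore like to know whether the factor $\sqrt\kappa\log(1/\epsilon)$ is a cost of the problem or only of the oracle.

We show that it is a cost of the problem when the input is read-only and the working memory is a small fraction of the input size. A program that reads $K$ passes' worth of entries has relative error at least $\frac12s^{4K+3}$, whatever it computes. This holds for every data-independent order of reading. It holds for arbitrary adaptive access when the input is stored in cells of $B$ entries with $kB\gg d$. We do not settle adaptive access with smaller cells, and we need the dimension to be exponentially large in a power of $K+\sqrt\kappa$. Remark 2.2 discusses both restrictions.

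### 1.1 Proof Ideas and Organization

We take $A=\gamma I-W$, where $W$ is a Wigner matrix. Then $x_\star$ is close to a sum over self-avoiding walks on $[d]$, in which a walk of length $\ell$ contributes $s^{\ell+1}$ times the product of its edge weights. A program can easily evaluate the walks whose edges it reads in order. We prove a converse: its output is nearly orthogonal to the walks whose even-numbered edges it does not read in order. A short combinatorial argument shows that the reachable part of a random walk has expected length at most about $4K$.

The main obstacle is that each entry is read many times, in different company each time. If we cut the computation into segments and regard them as players, their inputs overlap, and conditioning on the messages destroys independence.

We overcome this by using the linearity of correlation. We sort walks into *types* according to the segments that read their even-numbered edges, and we treat one type at a time. For almost every walk, no segment reads two of these edges. After freezing all entries that do not serve as such edges for the given type, we are left with players who hold independent matrices and must predict their product. A moment argument shows that they cannot do so if they speak in the wrong order.

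The resulting success probability is exponentially small in $kd$. This is small enough for a union bound over the access patterns of an adaptive program.

**Organization.** Section 2 states the model and the results. Section 3 reduces the main theorem to three propositions, which are proved in Sections 4, 5 and 6. The appendices treat finite-precision inputs and the algorithm that gains a factor of three.

### 1.2 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $P_U$ for the orthogonal projection onto a subspace $U\subseteq\mathbb R^d$. A *contraction* is a matrix with $\|\cdot\|_{\rm op}\le1$. The contraction nearest to $G$ in Frobenius norm is $[G]$. The map $G\mapsto[G]$ is a projection onto a convex set, so it is 1-Lipschitz.

A matrix $W\sim\mathrm{GOE}(d)$ is symmetric, with independent entries $W_{ij}\sim\mathcal N(0,1/d)$ for $i<j$ and $W_{ii}\sim\mathcal N(0,2/d)$. We use three standard facts.

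- **(F1)** If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector and $\mu$ is its mean or median, then $\Pr[F\ge\mu+t]\le e^{-t^2/2\Lambda^2}$ [19].
- **(F2)** A $p\times p'$ matrix of independent $\mathcal N(0,1/d)$ entries has expected operator norm at most $(\sqrt p+\sqrt{p'})/\sqrt d$. Also $\mathbb E\lambda_{\max}(W)\le2$ [14].
- **(F3)** $\Pr[\|W\|_{\rm op}\le2]\ge\frac12$ for large $d$. Indeed, $\Pr[\lambda_{\max}(W)\le2]$ tends to the Tracy–Widom value $F_1(0)>0.8$ [27].

## 2 Main Results

The matrix $A$ is stored in $N$ read-only *cells*. Each cell lists at most $B$ entries of $A$, as exact real numbers. The layout is fixed but arbitrary, and an entry may appear in several cells.

**Definition 2.1 (Random Access Algorithm).** An algorithm with $T$ probes and $S$ bits of memory has a random seed, which it may consult freely, and a state in $\{0,1\}^S$.

1. At step $t\in[T]$, it chooses a cell as a function of $t$, the seed and the state.
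2. It replaces the state by an arbitrary measurable function of $t$, the seed, the state and the contents of that cell.
3. After $T$ steps, it outputs $\hat x\in\mathbb R^{d\times k}$ as a function of the seed and the state.

The algorithm is *oblivious* if the choice of cells does not depend on the state.

This is the model of randomized branching programs. Only probes are charged, so a lower bound on $T$ bounds the running time of any sequential machine that reads one cell per step and has $S$ bits of workspace. One pass over a triangle of $A$ takes about $d^2/2B$ probes.

Given $\kappa\ge2$, put
$$s=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=s+\frac1s=2\,\frac{\kappa+1}{\kappa-1}.$$
Our instance is
$$A=\gamma I-W,\qquad b=[e_1,\dots,e_k],\tag{1}$$
where $W\sim\mathrm{GOE}(d)$ is conditioned on $\|W\|_{\rm op}\le2$. Then $A\succ0$ and $\mathrm{cond}(A)\le\frac{\gamma+2}{\gamma-2}=\kappa$.

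**Theorem 2.1 (Main Theorem).** There is a universal constant $C$ such that the following holds. Let $\kappa\ge2$ and $K\ge0$, and put
$$h=\lceil 2K+\sqrt\kappa\,\rceil+1,\qquad \eta=e^{-Ch^6}.$$
Suppose that $1\le k\le\eta d$ and $B\le\eta d^2$. Consider an algorithm with $S\le\eta d^2$ bits of memory and $T\le Kd^2/2B$ probes. Assume that either

- **(a)** the algorithm is oblivious, or
- **(b)** $N\le\eta kd$.

Then, over the instance (1) and the seed,
$$\Pr\Big[\|\hat x-x_\star\|\le\tfrac12s^{4K+3}\|x_\star\|\Big]\le e^{-\eta kd}.$$

Since $\log(1/s)\le2/(\sqrt\kappa-1)$, we obtain the following.

**Corollary 2.2 (Condition-Dependent Rate).** Fix $\kappa\ge2$ and $\epsilon<\frac12$. Let $d\to\infty$ with $k=o(d)$ and $B,S=o(d^2)$. Suppose that the algorithm is oblivious or that $N=o(kd)$. If it attains relative error $\epsilon$ with probability bounded away from zero, then
$$T\ \ge\ \frac{d^2}{2B}\left(\frac{\sqrt\kappa-1}{8}\log\frac1{2\epsilon}-\frac34-o(1)\right).$$

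Chebyshev iteration uses about $\frac{\sqrt\kappa}{2}\log\frac2\epsilon$ passes, so the number of probes is determined up to an asymptotic factor of four.

The condition-free rate also follows. For $\kappa=(K+2)^2$ we have $s^{4K+3}\ge e^{-8}$, so with high probability
$$f(\hat x)-f(x_\star)\ge\frac{\lambda_{\max}(A)}{2\kappa}\|\hat x-x_\star\|^2=\Omega\left(\frac{\lambda_{\max}(A)\|x_\star\|^2}{(K+2)^2}\right).$$

**Remark 2.1 (Scope).** Case (a) with $k=B=1$ says that a single dense system takes time $\Theta(d^2\sqrt\kappa\log(1/\epsilon))$ for large $\kappa$ and small $\epsilon$. Here the upper bound also counts arithmetic operations. This case covers all straight-line programs, relaxation sweeps in arbitrary orders, uniformly randomized coordinate methods, and data-independent sampling and sketching.

Case (b) places no restriction on the access pattern. It covers one right-hand side when a cell holds a large constant number of rows. It also covers a large constant number of right-hand sides when a cell holds one row.

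With more right-hand sides, a cell can be a single machine word.

**Corollary 2.3 (Word RAM).** Fix $\epsilon\le\frac1{10}$ and $\kappa$ larger than a universal constant. Let $d\to\infty$ and $k=\lceil d/\sqrt{\log d}\,\rceil$. There is a family of matrices $A\succ0$ with $\mathrm{cond}(A)\le\kappa$, whose entries are encoded with $O(\log(\kappa/\epsilon))$ bits each and packed row by row into $N$ words of $\Theta(\log d)$ bits, with the following property. Every randomized word-RAM program with $o(d^2)$ bits of workspace that computes $A^{-1}b$ to relative error $\epsilon$, with probability at least $\frac12$ on each input, takes time
$$\Omega\big(N\sqrt\kappa\log(1/\epsilon)\big).$$
The implied constant is universal. Conversely, $O(N\sqrt\kappa\log(1/\epsilon))$ probes suffice with $o(d^2)$ bits of workspace.

Direct access does buy a constant factor, so the exponent in Theorem 2.1 is close to the truth.

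**Proposition 2.4 (Three Steps per Pass).** For every $c<3$ there are $\kappa$ and $K$ such that the following holds for $k=B=1$ and all large $d$. An oblivious algorithm with at most $Kd^2/2$ probes and $O(d\log d)$ bits of memory attains relative error at most $\frac12s^{cK+3}$ on (1), with probability at least $\frac12$.

**Remark 2.2 (The Restrictions).** When $S,B\le d^{1.99}$ and $k=1$, case (a) allows $K$ and $\sqrt\kappa$ to grow like $(\log d)^{1/6}$. We have not optimized the exponent. A polynomial range would go far beyond the known lower bounds for branching programs whose memory can hold the output [5, 8].

The adaptive case $k=B=1$ remains open. A lower bound there would exclude small linear sketches of $A$ that allow matrix–vector products with $o(d^2)$ probes. The best bounds we know for such data structures concern Boolean and $\mathbb F_2$ products. They say that redundancy times probes is $\widetilde\Omega(d^3)$ [11], which is too weak once the redundancy is much larger than $d$.

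### 2.1 Related Work

**Oracle Lower Bounds.** Simchowitz [25], building on work with El Alaoui and Recht [26], proved that randomized algorithms need $\Omega(\sqrt\kappa)$ gradients on a deformed Wigner instance. Braverman, Hazan, Simchowitz and Woodworth [10] obtained the right dependence on the dimension, up to logarithms. Dereziński, Epperly and Meyer [15] proved the bound $\Omega(\sqrt\kappa\log(1/\epsilon))$, and Shamir [23] gave a simpler proof. Our ensemble is that of [25] with the plant removed. Our induction also follows [25, 26] in tracking how much of a hidden vector a low-dimensional subspace can capture.

**Memory and Data Movement.** Memory lower bounds are known for streaming linear algebra [12, 13], for regression from fresh samples [24], and for detecting planted structure in several passes [17]. In these models the algorithm does not choose the order of access. Input/output lower bounds in the tradition of Hong and Kung [18] allow any order, but fix the arithmetic operations to be performed.

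**Branching Programs.** The method of Borodin and Cook [9], applied to exact linear algebra by Abrahamson [1], needs the memory to be smaller than the output. For larger memory, superlinear bounds are known for oblivious programs [3, 5] and for general programs [2, 7, 8]. They concern problems such as element distinctness and quadratic forms over finite fields.

From that literature we borrow the division into segments, the classification of inputs by the segments that read them, and the union bound over access patterns. Its arguments end by excluding large rectangles or cylinder intersections, without regard to the order of the segments. That cannot suffice here, since $x_\star$ can be guessed and then verified in one pass.

**Other Ingredients.** The role of the speaking order is familiar from pointer chasing [21]. Passing to a high moment over independent copies is a standard device for two-source extractors [22]. The relation between Chebyshev polynomials and non-backtracking walks is well known [16], and using colors to enforce self-avoidance comes from [4].

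## 3 Proof Roadmap

Throughout Sections 3–6 we assume the hypotheses of Theorem 2.1. Probabilities refer to an *unconditioned* GOE matrix unless stated otherwise. Put
$$r=h^5,\qquad n=32h^3,\qquad \nu=\frac{s^2}{1-s^2}.$$
We have $h\ge3$, $K\le h/2$, $\kappa\le h^2$, $s\ge e^{-2}$, $e^{-4}\le\nu\le h$ and $d\ge e^{Ch^6}$. Constants in $O(\cdot)$ are universal and do not depend on $C$, which we take sufficiently large.

### 3.1 Schedules and Walks

**Definition 3.1.** A *schedule* is a sequence of symmetric sets $R_1,\dots,R_r\subseteq[d]^2$ with
$$\sum_t|R_t|\le Kd^2,\qquad \max_t|R_t|\le hd^2/r.$$
The *access set* of a position $e\in[d]^2$ is $\sigma(e)=\{t:e\in R_t\}$.

A *protocol* on this schedule is a sequence of messages $\Pi_1,\dots,\Pi_r$, where $\Pi_t$ is a function of the earlier messages and of the entries of $W$ in $R_t$. Its output $\hat x$ is a function of the messages. It has *length* at most $H$ if the sequence of messages takes at most $e^H$ values.

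Fix a schedule. Color the indices by setting $V_0=[k]$ and splitting the rest of $[d]$ into consecutive intervals $V_1,\dots,V_n$. All classes can be taken to have size at most $2d/n$.

**Definition 3.2.** A *type* of length $\ell\le2h+1$ is a tuple
$$\omega=(c_1,\dots,c_\ell;\ \sigma_1,\dots,\sigma_m),\qquad m=\lfloor\ell/2\rfloor,$$
where the colors $c_a\in[n]$ are distinct and the sets $\sigma_j\subseteq[r]$ are pairwise disjoint. We put $c_0=0$ and $|\omega|=\ell$.

A walk $(i_0,\dots,i_\ell)$ has type $\omega$ if $i_a\in V_{c_a}$ for all $a$ and $\sigma(i_{2j},i_{2j-1})=\sigma_j$ for all $j$. The type is *blocked* if $m\ge1$ and there are no times $t_1<\dots<t_m$ with $t_j\in\sigma_j$.

A walk has at most one type, and a walk that has a type is self-avoiding. The number of blocked types is at most
$$M=(2h+1)\,n^{2h+1}(h+1)^r=e^{O(h^6)}.$$

Given $\omega$, define $d\times d$ matrices as follows.

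- $D_j$ agrees with $W$ on $V_{c_{2j-1}}\times V_{c_{2j-2}}$ and is zero elsewhere.
- $G_j$ agrees with $W$ on the positions of $V_{c_{2j}}\times V_{c_{2j-1}}$ whose access set is $\sigma_j$, and is zero elsewhere.

Since the colors are distinct, these matrices are independent and have independent entries. By (F2), and by Jensen's inequality for the omitted entries, each has expected operator norm at most $2\sqrt{2/n}\le\frac12$. By (F1), each of them satisfies
$$\Pr[\|G\|_{\rm op}>1]\le e^{-d/8},\qquad \mathbb E\|G\|_{\rm op}^4\le1.\tag{2}$$

Set
$$z_\omega=D_{m+1}G_mD_m\cdots G_1D_1b,\qquad \tilde z_\omega=[D_{m+1}][G_m][D_m]\cdots[G_1][D_1]b,$$
omitting the leftmost factor when $\ell$ is even. For a walk $p$, let $W_p$ be the product of its edge weights. The $(i,i_0)$ entry of $z_\omega$ is the sum of $W_p$ over the walks of type $\omega$ from $i_0$ to $i$. Our test matrices are
$$\xi=\sum_{\omega\text{ blocked}}s^{|\omega|+1}z_\omega,\qquad \tilde\xi=\sum_{\omega\text{ blocked}}s^{|\omega|+1}\tilde z_\omega .$$

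Finally, let $i_0$ be uniform in $[k]$ and let $i_1,i_2,\dots$ be uniform in $[d]$, all independent. The weight of the blocked walks is
$$\theta=\sum_{\ell\le2h+1}s^{2\ell+2}\Pr[(i_0,\dots,i_\ell)\text{ has a blocked type}].$$

### 3.2 Three Propositions

The minimizer is correlated with the test matrix.

**Proposition 3.1.** Except with probability $3\exp(-e^{-O(h^6)}kd)$, either $\|W\|_{\rm op}>2$ or
$$\langle x_\star,\tilde\xi\rangle\ge0.9\,k\theta,\qquad \|\tilde\xi\|\le1.1\sqrt{k\theta},\qquad \|x_\star\|\le1.1\sqrt{k\nu}.$$

The output of a short protocol is nearly orthogonal to each term of the test matrix.

**Proposition 3.2.** Let $0<\delta\le1$, and suppose that $k\le\delta^2d/128h$ and $H\le\delta^4d^2/1024h$. Let $U$ be the column space of the output of a protocol of length at most $H$. For every blocked type $\omega$,
$$\Pr\big[\|P_U\tilde z_\omega\|>h\delta\sqrt k\,\big]\le2h\,e^{-\delta^2kd/16}.$$

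No schedule can make the blocked walks too light.

**Proposition 3.3.** For every schedule, $\theta\ge0.99\,\nu\,s^{8K+6}$. In particular, $\theta\ge e^{-O(h)}$.

**Proof of Theorem 2.1.** First consider a protocol of length $H\le r(S+1)$ on a fixed schedule. Take
$$\delta=\frac{\theta}{10Mh\sqrt\nu}\ \ge\ e^{-O(h^6)}.$$
Since $\theta\le\nu$, we have $\delta\le1$, and the hypotheses of Proposition 3.2 hold for $C$ large. Summing over the blocked types gives $\|P_U\tilde\xi\|\le Mh\delta\sqrt k$, except with probability $2hMe^{-\delta^2kd/16}$.

Suppose that this bound and the three bounds of Proposition 3.1 hold. The columns of $\hat x$ lie in $U$, so
$$\|\hat x-x_\star\|\,\|\tilde\xi\|\ \ge\ \langle x_\star-\hat x,(I-P_U)\tilde\xi\rangle\ =\ \langle x_\star,\tilde\xi\rangle-\langle x_\star,P_U\tilde\xi\rangle\ \ge\ 0.79\,k\theta .$$
By Proposition 3.3,
$$\frac{\|\hat x-x_\star\|}{\|x_\star\|}\ge\frac{0.79}{1.21}\sqrt{\theta/\nu}>\tfrac12s^{4K+3}.$$
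Thus there is a universal $C_1$, independent of $C$, such that every such protocol satisfies
$$\Pr\Big[\|W\|_{\rm op}\le2\ \text{ and }\ \|\hat x-x_\star\|\le\tfrac12s^{4K+3}\|x_\star\|\Big]\le\exp\big(-e^{-C_1h^6}kd\big).\tag{3}$$

Now take an algorithm as in the theorem, and fix its seed. Cut its probes into $r$ consecutive segments of length at most $\lceil T/r\rceil$. A *pattern* assigns to each segment a set of cells, of size at most the length of that segment. Let $R_t$ consist of the positions stored in the cells assigned to segment $t$, together with their transposes. Then
$$\sum_t|R_t|\le2TB\le Kd^2,\qquad |R_t|\le(K/r+2\eta)d^2\le hd^2/r,$$
so these sets form a schedule.

For a given pattern, let $\Pi_t$ be the state at the end of segment $t$. If the algorithm has by then probed a cell that the pattern does not allow, let $\Pi_t$ be an abort symbol instead, and let the output be zero. This is a protocol of length at most $r(S+1)$. On every input, some pattern does not abort, and its protocol returns the algorithm's output.

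In case (a), a single pattern serves all inputs. In case (b), there are at most $2^{rN}\le2^{r\eta kd}$ patterns. We sum (3) over the patterns and divide by $\Pr[\|W\|_{\rm op}\le2]\ge\frac12$. The success probability is then at most
$$2\cdot2^{r\eta kd}\exp\big(-e^{-C_1h^6}kd\big)\le e^{-\eta kd}.$$
Averaging over the seed completes the proof. ∎

## 4 Reduction from Minimization to Walks: Proof of Proposition 3.1

### 4.1 Expanding the Minimizer

Let $y_\ell\in\mathbb R^{d\times k}$ have as its $(i,i_0)$ entry the sum of $W_p$ over all self-avoiding walks of length $\ell$ from $i_0$ to $i$. Thus $y_0=b$, and $y_\ell=0$ for $\ell\ge d$. Put $y_{-1}=0$ and
$$y=\sum_{\ell\ge0}s^{\ell+1}y_\ell .$$
Distinct self-avoiding walks from the same vertex have orthogonal weights, and $\mathbb EW_p^2=d^{-\ell}$ for a walk of length $\ell$. Hence
$$\mathbb E\|y_\ell\|^2\le k,\qquad \mathbb E\|y\|^2\le k\nu,\qquad \mathbb E\|\xi\|^2=\mathbb E\langle y,\xi\rangle=k\theta.\tag{4}$$

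**Lemma 4.1.** $\big(\mathbb E\|Ay-b\|^2\big)^{1/2}\le\kappa\sqrt{k/d}$.

**Proof.** It suffices to treat one column, so take $k=1$. Write
$$Wy_\ell=y_{\ell+1}+y_{\ell-1}+\rho_\ell .$$
Coordinate $i$ of $Wy_\ell$ is the sum of $W_{ii_\ell}W_p$ over self-avoiding walks $p=(i_0,\dots,i_\ell)$. There are at most $d^\ell$ such walks. The terms with $i\notin p$ give $y_{\ell+1}$. We group the other terms by the index $a$ with $i=i_a$.

- If $a=\ell$, the terms $W_{i_\ell i_\ell}W_p$ are orthogonal, and each has second moment $2d^{-\ell-1}$.
- If $a=\ell-1$, the last edge is squared. Replacing this square by its mean $1/d$ gives $(1-\ell/d)y_{\ell-1}$. The remainders are orthogonal Hermite monomials, and each has second moment $2d^{-\ell-1}$.
- If $a\le\ell-2$, each term is a product of $\ell+1$ distinct off-diagonal entries. A given product comes from at most two walks, one for each orientation of its cycle.

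Apart from $(1-\ell/d)y_{\ell-1}$, each value of $a$ therefore contributes a vector of mean squared norm at most $2/d$. This gives
$$\big(\mathbb E\|\rho_\ell\|^2\big)^{1/2}\le(\ell+1)\sqrt{2/d}+\ell/d\le3(\ell+1)/\sqrt d .$$
Since $\gamma=s+1/s$, the sum telescopes to $Ay=b-\sum_\ell s^{\ell+1}\rho_\ell$. The lemma follows from
$$\sum_{\ell\ge0}(\ell+1)s^{\ell+1}=\frac{s}{(1-s)^2}=\frac{\kappa-1}4 .\qquad ∎$$

### 4.2 Concentration

Let
$$\phi(t)=\frac1{\gamma-\min\{t,\,1+\gamma/2\}},\qquad \tilde x=\phi(W)b .$$
The function $\phi$ is bounded by $\kappa$ and is $\kappa^2$-Lipschitz. When $\lambda_{\max}(W)\le1+\gamma/2=2+\frac2{\kappa-1}$, we have $\tilde x=x_\star$. It therefore suffices to prove the three inequalities with $\tilde x$ in place of $x_\star$.

We first compute means. Let $\mathcal E$ be the event that $\lambda_{\max}(W)\le1+\gamma/2$ and that every factor of every blocked type is a contraction. By (F1), (F2) and (2),
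$$\Pr[\mathcal E^c]\le e^{-d/\kappa^2}+(2h+1)Me^{-d/8}\le d^{-2}.$$
On $\mathcal E$ we have $\tilde\xi=\xi$ and $\|\tilde x-y\|\le\kappa\|Ay-b\|$.

Off $\mathcal E$ we use the deterministic bounds $\|\tilde x\|\le\kappa\sqrt k$ and $\|\tilde\xi\|\le M\sqrt k$. Also, (2) and independence give $(\mathbb E\|\xi\|^4)^{1/4}\le M\sqrt k$, so that $\mathbb E[\|\xi\|^2\mathbf 1_{\mathcal E^c}]\le M^2k/d$.

Combining these bounds with (4), Lemma 4.1 and the Cauchy–Schwarz inequality yields
$$\frac{\mathbb E\langle\tilde x,\tilde\xi\rangle}{k}\ge\theta-\zeta,\qquad \frac{\mathbb E\|\tilde\xi\|}{\sqrt k}\le\sqrt\theta+\zeta,\qquad \frac{\mathbb E\|\tilde x\|}{\sqrt k}\le\sqrt\nu+\zeta,\tag{5}$$
where $\zeta=e^{O(h^6)}/\sqrt d$.

Next we bound Lipschitz constants with respect to $W$, in Frobenius norm. The map $W\mapsto\tilde x$ is $\kappa^2$-Lipschitz, because a Lipschitz function of a symmetric matrix keeps its constant in this norm. Each $\tilde z_\omega$ is a product of at most $2h+1$ contractions, each 1-Lipschitz, so $\tilde\xi$ is $(2h+1)M$-Lipschitz. The three normalized random variables in (5) are therefore $e^{O(h^6)}/\sqrt{kd}$-Lipschitz functions of the underlying standard Gaussians.

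By Proposition 3.3, whose proof is purely combinatorial, $\theta\ge e^{-O(h)}$. So $\zeta$ is negligible for $C$ large, and a violation of any of the three inequalities requires a deviation of at least $e^{-O(h)}$ from the mean. The proposition follows from (F1). ∎

## 5 Lower Bound for Blocked Types: Proof of Proposition 3.2

In this section, put
$$a=\frac{\delta^2kd}8,\qquad q=\Big\lfloor\frac{\delta^2d}{16k}\Big\rfloor .$$
Call a subspace of $\mathbb R^d$ *small* if its dimension is at most $qk$. The hypotheses of the proposition give
$$q\ge4h,\qquad qa\ge4hH.\tag{6}$$

### 5.1 One Multiplication

Let $G$ be one of the matrices $G_j$. Its entries are independent centered Gaussians of variance at most $1/d$, and $\Pr[[G]\neq G]\le\frac14$.

**Lemma 5.1.** Let $U_1,\dots,U_u$ be small subspaces. Let $z_1,\dots,z_u\in\mathbb R^{d\times k}$ be contractions with mutually orthogonal column spaces. Then
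$$\Pr\big[\|P_{U_i}[G]z_i\|>\delta\sqrt k\ \text{ for all }i\big]\le e^{-ua}.$$

**Proof.** Let $F(G)=\big(\sum_i\|P_{U_i}[G]z_i\|^2\big)^{1/2}$. Orthogonality gives $\sum_iz_iz_i^\top\preceq I$, so $F$ is 1-Lipschitz.

For a fixed vector $v$, the covariance of $Gv$ is at most $\|v\|^2I/d$. Hence
$$\mathbb E\sum_i\|P_{U_i}Gz_i\|^2\le uk\cdot\frac{qk}d\le\frac{uk\delta^2}{16}.$$
By Markov's inequality and the bound $\Pr[[G]\neq G]\le\frac14$, the median of $F$ is at most $\frac\delta2\sqrt{uk}$. On the event in the lemma, $F>\delta\sqrt{uk}$. By (F1), this has probability at most $e^{-\delta^2ukd/8}$. ∎

The next lemma says that multiplication by $[G]$ preserves unpredictability, even when much information about $G$ has been disclosed.

**Lemma 5.2.** Let $(U,z)$ be a random pair, independent of $G$, consisting of a small subspace and a $d\times k$ contraction. Suppose that
$$\Pr[\|P_Vz\|>\alpha\sqrt k]\le p$$
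for every fixed small subspace $V$. Then, for every set $\mathcal A$ with $\Pr[G\in\mathcal A]>0$,
$$\Pr\big[\|P_U[G]z\|>(\alpha+\delta)\sqrt k\ \big|\ G\in\mathcal A\big]\le\Pr[G\in\mathcal A]^{-1/q}\,(p+e^{-a}).$$

**Proof.** Let $\beta(G)$ be the conditional probability of the event given $G$. By Jensen's inequality,
$$\mathbb E[\beta\mid G\in\mathcal A]^q\le\frac{\mathbb E[\beta^q]}{\Pr[G\in\mathcal A]}.$$
Here $\mathbb E[\beta^q]$ is the probability that the event holds for $q$ independent copies $(U_i,z_i)$, all with the same unconditioned $G$.

Let $Y_i$ be the span of the columns of $z_1,\dots,z_{i-1}$. This subspace is small. Let
$$J=\{i\in[q]:\|P_{Y_i}z_i\|\le\alpha\sqrt k\},\qquad z_i'=(I-P_{Y_i})z_i .$$
The $z_i'$ are contractions with mutually orthogonal column spaces. If the event holds for a copy $i\in J$, then $\|P_{U_i}[G]z_i'\|>\delta\sqrt k$. Conditioning on the copies and applying Lemma 5.1 gives
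$$\mathbb E[\beta^q]\le\mathbb E\,e^{-a|J|}.$$

Given the earlier copies, $i\notin J$ has probability at most $p$. Therefore $\mathbb E\,e^{-a|J|}\le(p+e^{-a})^q$. ∎

### 5.2 Concluding the Proof

Fix a blocked type $\omega$. Condition on all entries of $W$ except those that appear, up to transposition, in $G_1,\dots,G_m$. The matrices $D_j$ are now fixed, while the $G_j$ keep their independent laws. We prove the bound for every such conditioning.

Every entry of $G_j$ has access set exactly $\sigma_j$, and these sets are disjoint. So for $t\in\sigma_j$, the message $\Pi_t$ is a function of $G_j$ and the earlier messages. At all other times it is a function of the earlier messages alone. Consequently, for every $t$ and every possible value $\pi$ of $\Pi_{\le t}$, there are sets $\mathcal A_j(\pi)$ with
$$\{\Pi_{\le t}=\pi\}=\bigcap_{j=1}^m\{G_j\in\mathcal A_j(\pi)\}.\tag{7}$$
In particular, the $G_j$ are independent given $\pi$, and $\Pr[G_j\in\mathcal A_j(\pi)]\ge\Pr[\pi]$.

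Define times backwards by $t_{m+1}=r+1$ and
$$t_j=\max\{t\in\sigma_j:t<t_{j+1}\}.$$
Since $\omega$ is blocked, this process reaches an index $j_0\ge1$ at which the set is empty. We stop there.

Let $z_0=b$ and $z_j=[G_j][D_j]z_{j-1}$. For $j_0\le j\le m$, define
$$p_j=\sup_U\ \Pr\big[\|P_Uz_j\|>j\delta\sqrt k\,\big].$$
The supremum is over small subspaces $U$ that are functions of $\Pi_{\le t_{j+1}}$, where $\Pi_{\le r+1}$ means all the messages.

**Base case.** No time up to $t_{j_0+1}$ belongs to $\sigma_{j_0}$. Hence the pair $(U,[D_{j_0}]z_{j_0-1})$ is independent of $G_{j_0}$. Lemma 5.1 with $u=1$ gives $p_{j_0}\le e^{-a}$.

**Inductive step.** Let $j>j_0$, and condition on $\Pi_{\le t_j}=\pi$. No time in $(t_j,t_{j+1}]$ belongs to $\sigma_j$. So the pair $(U,[D_j]z_{j-1})$ is a function of $\pi$ and of the $G_i$ with $i\ne j$. By (7), it is conditionally independent of $G_j$. Put
$$p(\pi)=\sup_{V\text{ small}}\Pr\big[\|P_V[D_j]z_{j-1}\|>(j-1)\delta\sqrt k\ \big|\ \pi\big].$$
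For every contraction $D$,
$$\|P_VDz\|\le\|P_{D^\top V}\,z\|.\tag{8}$$
Choosing a nearly optimal $V$ for each of the finitely many $\pi$ shows that $\mathbb E\,p(\pi)\le p_{j-1}$.

The values $\pi$ with $\Pr[\pi]<e^{-H-a}$ have total probability at most $e^{-a}$. For each other value, we apply Lemma 5.2 with $\mathcal A=\mathcal A_j(\pi)$. Averaging over $\pi$ gives
$$p_j\le e^{-a}+e^{(H+a)/q}(p_{j-1}+e^{-a})\le e^{(H+a)/q}(p_{j-1}+2e^{-a}).$$

By (6), $h(H+a)/q\le a/2$. Since $m\le h$, iterating gives $p_m\le2he^{-a/2}$.

The column space of the output is small and is a function of the messages. Also, $\tilde z_\omega$ is either $z_m$ or $[D_{m+1}]z_m$. In the second case we apply (8) once more. This proves Proposition 3.2. ∎

## 6 Upper Bound on the Speed of a Schedule: Proof of Proposition 3.3

**Lemma 6.1.** Fix a string of length at most $KQ$ over an alphabet of size $Q$. Let $X_1,X_2,\dots$ be independent uniform letters. Let $L$ be the largest $m$ such that $X_1\cdots X_m$ is a subsequence of the string. Then $\mathbb EL\le2K$.

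**Proof.** Scan the string and match the letters greedily. This attains $L$. Let $\mu_t$ be the law of the letter awaiting a match after $t$ symbols, so that $\mu_0$ is uniform.

Let $w_t$ be the mass that $\mu_{t-1}$ gives to the $t$-th symbol. Then $\mathbb EL=\sum_tw_t$. The law $\mu_t$ is obtained by removing this mass and spreading it uniformly, so
$$\|\mu_t\|^2=\|\mu_{t-1}\|^2-w_t^2+\frac{2w_t(1-w_t)+w_t^2}{Q}\le\|\mu_{t-1}\|^2-w_t^2+\frac{2w_t}Q .$$
The uniform law has the smallest Euclidean norm among probability vectors. Summing over $t$ therefore gives $\sum_tw_t^2\le2\,\mathbb EL/Q$. By the Cauchy–Schwarz inequality,
$$(\mathbb EL)^2\le KQ\sum_tw_t^2\le2K\,\mathbb EL .\qquad ∎$$

We apply the lemma to the alphabet $[d]^2$ and the string that lists $R_1$, then $R_2$, and so on. The letters are the even-numbered edges $X_j=(i_{2j},i_{2j-1})$ of the random walk, which are independent and uniform.

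Call the walk *regular* if $i_0,\dots,i_{2h+1}$ have distinct colors and $\sigma(X_1),\dots,\sigma(X_h)$ are pairwise disjoint. The first condition fails with probability at most
$$\binom{2h+2}2\frac2n\le\frac1{4h}.$$
The second fails with probability at most
$$\binom h2\sum_t\Big(\frac{|R_t|}{d^2}\Big)^2\le\frac{h^2}2\cdot K\cdot\frac hr\le\frac1{4h}.$$

Let $L'=\min\{L,h\}$ for regular walks, and $L'=h$ otherwise. Then $\mathbb EL'\le2K+\frac12$.

If $2L'+2\le\ell\le2h+1$, the walk is regular, so $(i_0,\dots,i_\ell)$ has a type. This type is blocked, because $\lfloor\ell/2\rfloor>L$. By Jensen's inequality,
$$\theta\ \ge\ \mathbb E\sum_{\ell=2L'+2}^{2h+1}s^{2\ell+2}\ =\ \nu\big(\mathbb E\,s^{4L'+4}-s^{4h+4}\big)\ \ge\ \nu\,s^{8K+6}\big(1-s^{4\sqrt\kappa}\big).$$
Since $s\le e^{-2/\sqrt\kappa}$, the last factor is at least $1-e^{-8}>0.99$. ∎

## A Proof of Corollary 2.3

Take the instance (1) with $\kappa/2$ in place of $\kappa$. Let $\tau=c_0\epsilon/\kappa$ for a small universal constant $c_0$. Round each $\sqrt d\,W_{ij}$ to the nearest point of $\tau\mathbb Z\cap[-1/\tau,1/\tau]$, and call the resulting matrix $\sqrt d\,\bar W$. Each entry of $\bar A=\gamma I-\bar W$ is then encoded by $O(\log(\kappa/\epsilon))$ bits.

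Before conditioning, $W-\bar W$ is a Wigner matrix whose entries are symmetric, have variance $O(\tau^2/d)$, and have finite fourth moments. By the Bai–Yin theorem [6], $\|W-\bar W\|_{\rm op}=O(\tau)$ with probability tending to one. By (F3), this also holds after conditioning. On this event, for $c_0$ small,
$$\bar A\succ0,\qquad \mathrm{cond}(\bar A)\le\kappa,\qquad \|\bar A^{-1}b-x_\star\|\le\|\bar A^{-1}\|_{\rm op}\|W-\bar W\|_{\rm op}\|x_\star\|\le\epsilon\|x_\star\|.$$
Let the family consist of these matrices $\bar A$.

A probe to a word of $\bar A$ is simulated by one probe to the cell holding the same entries of $A$, and these cells have size $B=\Theta(d^2/N)$. A program as in the corollary therefore approximates $x_\star$ to relative error $3\epsilon$ with probability at least $\frac12-o(1)$. We have $k=o(d)$ and $N=O_{\kappa,\epsilon}(d^2/\log d)=o(kd)$. Corollary 2.2 now gives the lower bound, since $\log\frac1{6\epsilon}=\Omega(\log\frac1\epsilon)$.

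For the upper bound, run Chebyshev iteration. Form each product row by row, and round the new iterate to multiples of $\tau'/\sqrt d$. Each rounding introduces an error of norm at most $\tau'\sqrt k$. The number of steps and the amplification of errors depend only on $\kappa$ and $\epsilon$, so a constant $\tau'=\tau'(\kappa,\epsilon)$ suffices. The iterates have norm $O_{\kappa,\epsilon}(\sqrt k)$, so they can be stored in $O_{\kappa,\epsilon}(kd)=o(d^2)$ bits. ∎

## B Proof of Proposition 2.4

Fix $c'$ with $\max\{c,0\}<c'<3$, and a large constant $\tau$. Let $K=\lceil\tau\sqrt\kappa\,\rceil$, and use the colors of Section 3. Below, $o(1)$ refers to $\kappa\to\infty$, and $d$ is large compared with $\kappa$.

In each pass, the algorithm reads the strict upper triangle row by row. The block between colors $u$ and $v$ is then read during *phase* $\min\{u,v\}$.

Consider distinct colors $c_0=0,c_1,\dots,c_\ell$, and the product of the corresponding full blocks of $W$ applied to $b$. Call $a$ a *drop* if $c_{a+1}<\min\{c_{a-1},c_a\}$. If $a$ is not a drop, multiplication $a+1$ can be done in the same pass as multiplication $a$. There are two cases.

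- If $c_{a-1}$ is the smallest of the three colors, multiplication $a+1$ belongs to a later phase.
- If $c_a$ is the smallest, both belong to phase $c_a$. Buffering row $i\in V_{c_a}$ gives coordinate $i$ of the intermediate vector, and then its contribution to the next vector.

The algorithm evaluates all such products with $\ell\le c'K$ and fewer than $K$ drops, and outputs their sum with weights $s^{\ell+1}$. The number of products does not depend on $d$, so $O(d\log d)$ bits suffice, with negligible rounding error.

For a random walk, each index is a drop with probability at most $\frac13$, and indices more than two apart behave independently. By Chebyshev's inequality, $c'K$ steps contain fewer than $K$ drops with probability $1-o(1)$. The colors are distinct with probability $1-o(1)$, as in Section 6. Orthogonality of the walk weights now gives, for unconditioned $W$,
$$\mathbb E\|y-\hat x\|^2\le\nu\big(s^{2c'K}+o(1)\big).$$

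Now condition on $\|W\|_{\rm op}\le2$. By Lemma 4.1, $\|x_\star-y\|\to0$ in probability as $d\to\infty$. Propositions 3.1 and 3.3, applied to the empty schedule with zero passes, give $\|x_\star\|\ge0.8s^3\sqrt\nu\ge\frac12\sqrt\nu$ with probability tending to one.

Since $s^K\to e^{-2\tau}$, Markov's inequality and (F3) show that the relative error is at most $8e^{-2c'\tau}+o(1)$ with probability at least $\frac12$. For $\tau$ large, and then $\kappa$ large, this is less than
$$\tfrac12s^{cK+3}=\tfrac12e^{-2c\tau}+o(1).\qquad ∎$$
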